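\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\tf}{\tilde f}
\newcommand{\hf}{\hat f}
\newcommand{\tla}{\tilde\lambda}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Reaching the Global Optimum:\\ Training Two-Layer Neural Networks at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

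\begin{document}
\maketitle

\begin{abstract}
Janzamin, Sedghi and Anandkumar showed that tensor methods train a non-degenerate two-layer network in polynomial time when the input density is known. Their sample size is far above the number of parameters, and the target must lie closer to a network than the accuracy being sought. We remove both restrictions for a class of smooth input densities that need not be Gaussian or product. Given a polynomial number $n$ of samples in dimension $d$, our polynomial-time algorithm returns a network with $k$ neurons whose risk is $\OPT+O(kd/n)$. Here $\OPT$ is the global minimum of the risk over the architecture, and its coefficient is exactly one. Condition numbers enter the second term only through a logarithm. The target may be any function whose distance from a well-conditioned network is a small constant times the weight of one neuron. The result extends to overcomplete networks, with an inverse polynomial in place of this constant. The rate $kd/n$ is minimax optimal, and if the distance may be twice the weight of one neuron, no efficient statistical query algorithm reaches the global minimum.
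\end{abstract}

\section{Introduction}

A neural network is trained in the hope of finding the best predictor that its architecture can express. Statistically, this goal is well understood. A two-layer network with $k$ neurons on $\R^d$ has about $kd$ parameters, and a global search over them has estimation error of order $(kd/n)\log n$ \citep{barron}. The difficulty is computational, since the loss is not convex.

\citet{jsa} gave a way around the search. Their algorithm, NN-LIFT, correlates the label with a score function of the input and reads the weight vectors from a decomposition of the resulting tensor. This has two costs. First, for Gaussian input, risk $\epsilon^2$ takes $\tilde O(kd^3/\epsilon^2)$ samples, multiplied by a polynomial in several condition numbers. Second, any discrepancy between the target and a network perturbs the tensor. Their analysis therefore needs the approximation error to be smaller than $\epsilon$ by a polynomial factor. For a fixed target that is not exactly a network, it does not show that more data lead to the best network.

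In this paper we show that the best network can be approached in polynomial time, and at the optimal statistical rate.

\subsection{Summary of Results}

We use the architecture of \citet{jsa}: unit weight vectors, biases in $[-1,1]$, and a linear output layer. Let $\mu$ be the scale of the output weights. Let $K\ge2$ bound the condition numbers of the network and the regularity constants of the input density. For the moment take $k\le d$.

\begin{theorem}[Informal result for realizable setting]
A non-degenerate network can be learned from noisy labels in polynomial time, with risk $\epsilon^2$, from
\[
O\Big(\frac{kd\log K}{\epsilon^2}\Big)+\tilde O\Big(K^{O(1)}\,\frac{d+k^{3/2}}{\mu^2}\Big)
\]
samples. The second term does not depend on $\epsilon$.
\end{theorem}

\begin{theorem}[Informal result for non-realizable setting]
Suppose that the target $f$ is within $L^2$ distance $\mu/K^{O(1)}$ of some non-degenerate network. Once $n$ exceeds the second term above, the same algorithm returns a network $\hf$ with $k$ neurons and expected risk
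\[
\E\|\hf-f\|_2^2\le \inf_{g}\|g-f\|_2^2+O\Big(\frac{kd\log K}{n}\Big).
\]
The infimum is over all networks of the architecture, degenerate ones included.
\end{theorem}

The formal statements are Theorems~\ref{thm:real} and~\ref{thm:main}. They also cover overcomplete networks ($k>d$) under the Khatri--Rao condition of \citet{jsa}.

\paragraph{Optimality:} For constant $K$, no estimator improves on the rate $kd/n$ (Proposition~\ref{prop:minimax}). The allowed distance is also of the right order. At distance $2\mu$, statistical query algorithms cannot compete with the best network in polynomial time (Proposition~\ref{prop:sq}).

\paragraph{Why the global optimum is within reach:} We use the tensor only to locate a convex set of parameters. A dimension-free uniqueness argument shows that this set contains every network that could be optimal. On this set the network is close to a linear function of its parameters, so a Gauss--Newton method behaves like linear regression. The set has constant radius in \emph{spectral} norm, and hence Euclidean radius of order $\sqrt k$. This is why a rough tensor estimate suffices.

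\subsection{Related works}

\paragraph{Realizable networks:} \citet{zhong} combine tensor initialization with gradient descent. They use $d\cdot\mathrm{poly}(k,\log d)$ Gaussian samples with noiseless labels. \citet{fu} treat binary labels and obtain a rate that is nearly optimal in $d$ and polynomial in $k$. These are the closest algorithms to ours, and we follow their two-stage plan. For orthogonal or nearly orthogonal weights and Gaussian input, \citet{oko} and \citet{renlee} analyze stochastic gradient descent. The latter use $\tilde O(dk^2)$ samples for constant accuracy when the second and third Hermite coefficients are nonzero. \citet{atv} learn ReLU networks with biases, and \citet{gao} use score functions to design losses for general densities. These works do not give the rate $kd/n$ or a comparison with the best network for a misspecified target.

\paragraph{Non-realizable targets:} For a single neuron, risk $O(\OPT)+\epsilon^2$ is achievable in polynomial time \citep{dktz}. Positive combinations of ReLUs have recently been learned in polynomial time \citep{ddwz,zheng}. For Gaussian input and arbitrary labels, \citet{zheng} loses a factor $\tilde O(k^3)$ on the approximation error, with no condition on the weights or on the size of that error. Kernel methods attain $\OPT+\epsilon^2$ improperly \citep{zlj,gkkt}, but are efficient only when the product of the weight norm and the input norm is bounded. Here that product is of order $\sqrt d$. For unrestricted targets, risk $\OPT+\epsilon^2$ is hard for statistical queries even with one sigmoid neuron \citep{ggk,dkpz}. To our knowledge, Theorem~\ref{thm:main} is the first polynomial-time guarantee for networks of growing width with both leading constant one and the minimax remainder, even for Gaussian input.

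\paragraph{Techniques we borrow:} The score function identity is from \citet{jsa14}. Projecting the tensor onto the span of the second moment follows \citet{zhong}. Multiplying two noisy tensors and regrouping their modes is due to \citet{hss}, and our rounding step is a version of those in \citet{mss} and \citet{ss}. For earlier results on robust uniqueness of tensor decompositions, see \citet{bcv} and \citet{evert}. The refinement uses the potential function of the online Newton step \citep{hak}, with doubling epochs as in \citet{hk}.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a random variable $h$, $\|h\|_q$ is its $L^q$ norm and $\|h\|_\circ:=\sqrt{\Var h}$. The symbols $\otimes$, $\odot$ and $\circ$ denote the Kronecker, columnwise Kronecker (Khatri--Rao) and entrywise products. We use $\|A\odot B\|\le\|A\|\|B\|$ and $\|A\circ B\|\le\|A\|\|B\|$. A third order tensor $X$ on $\R^r$ is identified with its $r\times r^2$ matricization, and $X_i$ is its $i$-th slice, an $r\times r$ matrix.

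The activation $\sigma$ and an integer $\ell\ge1$, the order of tensorization, are fixed. Constants $C,c,c_1,c_2$ depend only on them. We write
\[
A\lesssim B\ \text{ for }\ A\le K^{C}B,\qquad X=Y+O_K(\zeta)\ \text{ for }\ \|X-Y\|\lesssim\zeta .
\]

\subsection{Problem formulation}

We observe $n\ge 3$ independent copies of $(x,y)\in\R^d\times[0,1]$, where $x$ has density $p$. The target is $f(x):=\E[y|x]$. The architecture and its optimal risk are
\[
\Nc_k:=\Big\{a_0+\sum_{j=1}^k a_j\sigma(\ip{w_j,x}+b_j):\ \|w_j\|=1,\ |b_j|\le1,\ a_j\in\R\Big\},\qquad
\OPT:=\inf_{g\in\Nc_k}\|g-f\|_2^2 .
\]
We assume that $\sigma$ is smooth, that it and each of its derivatives are bounded, and that $\sigma(z)=1-\sigma(-z)$. \emph{Flipping} a neuron, that is, negating $(w_j,b_j,a_j)$, then changes only the intercept $a_0$.

Our conditions concern one reference network $\tf\in\Nc_k$ with parameters $W=[w_1\cdots w_k]$, $b_j$ and $a_j$. The setting is \emph{realizable} if $f=\tf$. Put
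\[
z_j:=\ip{w_j,x}+b_j,\quad v_j:=w_j^{\otimes\ell},\quad V:=[v_1\cdots v_k],\quad
\tla_j:=a_j\E\sigma^{(2\ell)}(z_j),\quad \lambda_j:=a_j\E\sigma^{(3\ell)}(z_j).
\]
The columns $u_j$ of $U:=V(V^\top V)^{-1}$ are the dual vectors, with $\ip{u_j,v_i}=1_{\{i=j\}}$.

Running time counts real arithmetic operations and evaluations of $\sigma$, its derivatives and the score functions. Eigendecompositions and convex programs, which can be solved to any inverse polynomial accuracy in polynomial time, are treated as exact.

\section{Tensor--GN Algorithm}

Algorithm~\ref{alg:main} uses a radius $\delta=K^{-c_1}$ and an initial accuracy $\zeta=K^{-c_2}$. The constant $c_1$ is taken sufficiently large, and then $c_2$ sufficiently large given $c_1$.

\begin{algorithm}[ht]
\caption{Tensor--GN (tensor initialization with Gauss--Newton refinement)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples, split into seven equal blocks; $k,\ell,K,\mu$; score functions up to order $3\ell$.
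\STATE Estimate the weight vectors $\hat W$ from blocks 1--4 (Section~\ref{sec:tensor}).
\STATE Estimate $\hat a_j,\hat b_j$ from block 5 (Section~\ref{sec:grid}).
\STATE Run Gauss--Newton epochs of lengths $1,2,4,\dots$ on fresh samples from block 6, for as long as a full epoch fits (Section~\ref{sec:gn}). Call the last output $\theta$.
\RETURN $\hf:=g_\theta+\hat a_0$, where $\hat a_0$ is the mean of $y-g_\theta(x)$ on block 7.
\end{algorithmic}
\end{algorithm}

\subsection{Score function}

The score function of order $m$ is $\Sc_m:=(-1)^m\nabla^{(m)}p/p$. For $u\in\R^{d^\ell}$, define $\partial_u:=\ip{u,\nabla^{(\ell)}}$ and $\Ac_u\psi:=\partial_u^2(\psi p)/p$. By the Leibniz rule, $\Ac_u\psi$ is computable from the derivatives of $\psi$ and the score functions. Integration by parts gives
\begin{equation}\label{eq:stein}
\E[h\,\Sc_m]=\E[\nabla^{(m)}h],\qquad \E[h\,\Ac_u\psi]=\E[\psi\,\partial_u^2h].
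\end{equation}

\subsection{Tensor decomposition}\label{sec:tensor}

When modes are grouped $\ell$ at a time, \eqref{eq:stein} yields
\[
M:=\E[\tf\,\Sc_{2\ell}]=\sum_j\tla_jv_jv_j^\top,\qquad T:=\E[\tf\,\Sc_{3\ell}]=\sum_j\lambda_jv_j^{\otimes3}.
\]
From one empirical version of $M$ and two of $T$, we build a fourth order tensor whose components are nearly orthonormal. We decompose it and finish with one power step on a third empirical version of $T$. Appendix~\ref{app:init} gives the procedure in full.

\subsection{Grid search}\label{sec:grid}

The operator $\partial_{u_j}^2$ isolates one neuron, because $\partial_{u_j}^2\tf=a_j\sigma^{(2\ell)}(z_j)$. Let $\hat u_j$ be the dual vectors of the $\hat w_j^{\otimes\ell}$, and let $\psi_{j,\beta}(x):=\sigma^{(2\ell)}(\ip{\hat w_j,x}+\beta)$. We choose $(\hat a_j,\hat b_j)$ to minimize the empirical mean of
\begin{equation}\label{eq:grid}
\alpha^2\psi_{j,\beta}(x)^2-2\alpha\,y\,\Ac_{\hat u_j}\psi_{j,\beta}(x)
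\end{equation}
over $\alpha\in\zeta\mu\mathbb Z\cap[-K\mu,K\mu]$ and $\beta\in\zeta\mathbb Z\cap[-1,1]$.

\subsection{Gauss--Newton method}\label{sec:gn}

We describe nearby networks by $\theta=(t,\alpha,\beta)$, where $t=[t_1\cdots t_k]$ has $t_j\perp\hat w_j$, and $\alpha,\beta\in\R^k$:
\[
w_j(\theta):=t_j+\sqrt{1-\|t_j\|^2}\,\hat w_j,\qquad g_\theta(x):=\mu\sum_j\alpha_j\sigma(\ip{w_j(\theta),x}+\beta_j).
\]
Thus $\theta$ lies in a Euclidean space of dimension $k(d+1)$, with $\|\theta\|^2=\|t\|_F^2+\|\alpha\|^2+\|\beta\|^2$. We confine it to the compact convex set
\[
\Theta:=\big\{\theta:\ \|t\|\le\delta,\ \ |\alpha_j-\hat a_j/\mu|\le\delta,\ \ |\beta_j-\hat b_j|\le\delta,\ \ |\beta_j|\le1\ \text{ for all }j\big\},
\]
where $\|t\|$ is the spectral norm.

An epoch of length $N$ starts from the output $\theta_1$ of the previous epoch, or from $(0,\hat a/\mu,\hat b)$ if it is the first. It sets $H_0:=\gamma I$ with $\gamma:=\delta^{1/4}\mu^2N$. Step $i$ takes two fresh samples $(x,y)$ and $(x',y')$, whose difference removes the intercept, and computes
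\begin{gather*}
r_i:=\frac{g_{\theta_i}(x)-y-g_{\theta_i}(x')+y'}{\sqrt2},\qquad
J_i:=\frac{\nabla_\theta g_{\theta_i}(x)-\nabla_\theta g_{\theta_i}(x')}{\sqrt2},\qquad H_i:=H_{i-1}+J_iJ_i^\top,\\
\theta_{i+1}:=\arg\min_{\theta\in\Theta}\big\|\theta-(\theta_i-r_iH_i^{-1}J_i)\big\|_{H_i}.
\end{gather*}
Here $\|\xi\|_H^2=\xi^\top H\xi$. The epoch outputs one of $\theta_1,\dots,\theta_N$, chosen uniformly at random. This stage does not use the input density.

\section{Risk Bound in the Realizable Setting}

\paragraph{Conditions for Theorem~\ref{thm:real}:} There are $K\ge2$ and $\mu>0$ such that the following hold.
\begin{itemize}
\item[(C1)] {\bf Regular input.} The density $p$ is positive and $C^{3\ell}$, with $\|\E x\|\le K$ and $-\nabla^{(2)}\log p\preceq KI$. It satisfies the Poincar\'e inequality $\Var h\le K\,\E\|\nabla h\|^2$. For all $1\le m\le3\ell$, $q\ge2$ and tensors $A$, we have $\|\ip{\Sc_m(x),A}\|_q\le Kq^m\|A\|_F$.
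\item[(C2)] {\bf Non-degenerate weight vectors.} All $k$ singular values of $V$ lie in $[1/K,K]$. If $\ell\ge2$, we also take $K\ge k$.
\item[(C3)] {\bf Non-vanishing coefficients.} For $1\le j\le k$, the numbers $|a_j|$, $|\lambda_j|$, $|\tla_j|$ lie in $[\mu/K,K\mu]$.
\item[(C4)] {\bf Identifiable bias.} For all $j$, $\alpha\in\R$ and $|\beta|\le1$,
\[
\big\|\alpha\,\sigma^{(2\ell)}(\ip{w_j,x}+\beta)-\sigma^{(2\ell)}(z_j)\big\|_2\ge\big(|\alpha-1|+|\beta-b_j|\big)/K .
\]
\end{itemize}

Conditions (C2) and (C3) are the non-degeneracy conditions of \citet{jsa}. The case $\ell=1$ is undercomplete, and general $\ell$ allows $k$ of order $d^\ell$. Condition (C4) takes the place of their Fourier condition on $\sigma$. For the usual sigmoid it is automatic.

\begin{lemma}\label{lem:logistic}
If $\sigma(z)=1/(1+e^{-z})$, then (C1)--(C3) imply (C4) with $K^C$ in place of $K$.
\end{lemma}

Condition (C1) holds with $K=O(1)$ for the standard Gaussian. More generally, let $x=x_0+\xi$, where $\xi$ is standard Gaussian and $x_0$ is any independent vector with bounded mean and Poincar\'e constant. Poincar\'e constants are subadditive under convolution, and $-\nabla^{(2)}\log p=I-\Cov(\xi|x)\preceq I$. Also, $\Sc_m(x)$ is the conditional mean of the $m$-th Hermite tensor of $\xi$, so Gaussian hypercontractivity gives the moment bound. Hence again $K=O(1)$.

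\paragraph{Sample size:} For a sufficiently large constant $c$, we require
\begin{equation}\label{eq:n}
n\ \ge\ (K\log n)^{c}\ \frac{d^\ell+k^{3/2}}{\mu^2}.
\end{equation}

\begin{theorem}[Estimation bound in the realizable setting]\label{thm:real}
Assume (C1)--(C4) and \eqref{eq:n}, and let $f=\tf$. Algorithm~\ref{alg:main} runs in time polynomial in $n$. Its first two steps succeed with probability at least $1-1/n$. Conditionally on their success, it returns $\hf\in\Nc_k$ with
\[
\E\|\hf-f\|_2^2\le C\,\frac{kd\log K}{n}.
\]
\end{theorem}

\begin{remark}[Size of the two terms]
Let $\ell=1$ and $K=O(1)$. The Poincar\'e inequality gives $\Var\tf=O(\mu^2k)$, so only risks $\epsilon^2=O(\mu^2k)$ are of interest. For these, $d/\mu^2=O(kd/\epsilon^2)$. The whole sample size is thus $\tilde O(kd/\epsilon^2)$ whenever $k\le d^{2/3}$ or $\epsilon^2\le\mu^2d/\sqrt k$.
\end{remark}

\section{Risk Bound in the Non-realizable Setting}

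We now let $f$ be any measurable function with values in $[0,1]$. The following is our main result, and Theorem~\ref{thm:real} is its special case $f=\tf$.

\begin{theorem}[Risk bound against the global optimum]\label{thm:main}
Assume (C1) and \eqref{eq:n}. Suppose that some $\tf\in\Nc_k$ satisfies (C2)--(C4) and
\begin{equation}\label{eq:eta}
\eta:=\|f-\tf\|_2\le K^{-c}\mu .
\end{equation}
Algorithm~\ref{alg:main} runs in time polynomial in $n$. Its first two steps succeed with probability at least $1-1/n$. Conditionally on their success, it returns $\hf\in\Nc_k$ with
\[
\E\|\hf-f\|_2^2\ \le\ \OPT+C\,\frac{kd\log K}{n}.
\]
\end{theorem}

Since $\hf\in\Nc_k$, the excess risk is nonnegative, and Markov's inequality turns this into a bound in probability.

For comparison, \citet{jsa} prove risk $O(\bar\eta^2)+O(\epsilon^2)$, where $\bar\eta$ is a Fourier-analytic upper bound on the approximation error. Their proof requires $\bar\eta$ to be at most of order $\epsilon\min_j|\lambda_j|\,(\E\|\Sc_3\|^2)^{-1/2}$. For Gaussian input this is $\epsilon\mu/d^{3/2}$. Condition~\eqref{eq:eta} contains neither $\epsilon$ nor $d$, and the conclusion has the true optimum in place of $O(\bar\eta^2)$.

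\section{Discussions and Extensions}

\subsection{Lower bounds}

In this subsection $x$ is standard Gaussian, $\sigma$ is logistic and $y\in\{0,1\}$. We take $\ell=1$, $d$ sufficiently large, $k\le d/2$ and $\mu=1/(4k)$. A network is called \emph{regular} if it satisfies (C2)--(C4) with a suitable absolute constant $K$.

\begin{proposition}[The rate is optimal]\label{prop:minimax}
If $n\ge d/\mu^2$, then every estimator has expected risk $\Omega(kd/n)$ on some regular network.
\end{proposition}

A statistical query of tolerance $\tau$ returns the mean of a chosen function $Q(x,y)\in[0,1]$, up to an error of $\tau$.

\begin{proposition}[The allowed distance is of optimal order]\label{prop:sq}
For every $m\ge1$ there is $\kappa_m>0$ such that the following holds for large $d$. There is a family of targets, all within distance $2\mu$ of one regular network, on which attaining risk $\OPT+\kappa_m\mu^2$ with probability $1/2$ takes $e^{\Omega(\sqrt d)}$ queries of tolerance $2d^{-m/8}$.
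\end{proposition}

As $m$ is arbitrary, excess risk $\epsilon^2$ cannot be attained at this distance with a number of queries and an inverse tolerance polynomial in $d$, $k$ and $1/\epsilon$. The reason is that a perturbation of this size can erase one neuron. The best network then spends the free neuron on a hard problem.

\subsection{Limitations}

Our hypotheses differ from those of \citet{jsa} in some respects. We do not need bounded input or a uniform lower bound on $p$. We do need the regularity in (C1) and a smooth activation, so step functions are excluded. For $\ell\ge2$, the requirement $K\ge k$ costs polynomial factors of $k$ in \eqref{eq:n} and \eqref{eq:eta}, and a factor $\log k$ in the rate. We do not prove that the term $k^{3/2}$ in \eqref{eq:n} is necessary. Finally, the algorithm solves semidefinite programs, and its running time is a large polynomial.

\section{Proof Sketch}

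The proof has four parts, each under the hypotheses of Theorem~\ref{thm:main}. Complete arguments are in the appendices. The first lemma defines success of the initialization.

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-1/n$, after the neurons of $\tf$ are permuted and flipped,
\[
\|\hat W-W\|\lesssim\zeta,\qquad |\hat a_j-a_j|/\mu+|\hat b_j-b_j|\lesssim\sqrt\zeta\quad(1\le j\le k).
\]
\end{lemma}

The second shows that nothing far from $\tf$ competes with it. No conditioning is assumed of the competitor.

\begin{lemma}[Localization]\label{lem:loc}
Let $g\in\Nc_k$ have parameters $W',b',a'$ and satisfy $\|g-f\|_2\le\eta$. After its neurons are permuted and flipped,
\[
\|W'-W\|_F\lesssim\zeta,\qquad |a_j'-a_j|/\mu+|b_j'-b_j|\lesssim\sqrt\zeta\quad(1\le j\le k).
\]
\end{lemma}

The third says that $\theta\mapsto g_\theta$ is nearly linear on $\Theta$. For a direction $\Delta=(\Delta^t,\Delta^\alpha,\Delta^\beta)$, let $\rho_j$ be the Euclidean norm of the coordinates belonging to neuron $j$. Put $\omega:=\max(\|\Delta^t\|,\max_j\rho_j)$. If $\Delta$ is a difference of two points of $\Theta$, then $\omega\le\min(4\delta,\|\Delta\|)$.

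\begin{lemma}[Local geometry]\label{lem:geo}
Suppose that $\Theta$ contains the parameters of $\tf$. Let $\theta,\theta+\Delta\in\Theta$, and let dots denote derivatives along the segment between them, parametrized by $[0,1]$. At every point of the segment,
\[
\mu\|\Delta\|\ \lesssim\ \|\dot g\|_\circ\ \lesssim\ \mu\omega\sqrt k,\qquad \|\ddot g\|_\circ\ \lesssim\ \mu\omega\|\Delta\|.
\]
\end{lemma}

The bound on $\ddot g$ is used twice. With $\omega\le4\delta$, it makes the curvature small compared with the linear term. With $\omega\le\|\Delta\|$, it makes the interaction between curvature and misspecification quadratic in $\Delta$. The second use gives leading constant one.

Let $\Ex(\theta):=\Var(g_\theta-f)-\min_{\theta'\in\Theta}\Var(g_{\theta'}-f)$.

\begin{lemma}[One epoch]\label{lem:epoch}
Suppose that $\Theta$ contains the parameters of $\tf$. An epoch of length $N$ started at $\theta_1\in\Theta$ has output $\theta$ with
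\[
\E\,\Ex(\theta)\le\tfrac14\Ex(\theta_1)+C\,\frac{kd\log K}{N}.
\]
\end{lemma}

Lemmas~\ref{lem:init} and~\ref{lem:loc} show that the minimum over $\Theta$ equals $\OPT$. Iterating Lemma~\ref{lem:epoch} then proves the theorem.

\section{Conclusion}

Near a non-degenerate two-layer network, polynomial-time training attains the risk of a global search. Tensor decomposition finds the region containing the best network, and Gauss--Newton steps approach that network at the minimax rate. It remains open whether the same guarantee holds for non-smooth activations, and how far \eqref{eq:eta} can be relaxed for overcomplete networks.

\appendix

\section{Basic Estimates}

The exponents hidden in $\lesssim$ never depend on $c_1,c_2,c$, which are chosen in that order. In particular $\eta\le\zeta\mu$.

The Poincar\'e inequality gives $\|h-\E h\|_q\lesssim q$ for $1$-Lipschitz $h$ \citep[Section~3.1]{ledoux}. Hence $\|\ip{w,x}\|_q\lesssim q\|w\|$. Since $x$ and the score functions have all moments, a cutoff argument justifies integration by parts for smooth functions whose derivatives grow at most polynomially.

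We have $\E\Sc_m=0$. So (C1) and the Cauchy--Schwarz inequality give, for all $h\in L^2$,
\begin{equation}\label{eq:bessel}
\|\E[h\,\Sc_m]\|_F\lesssim\|h\|_\circ\qquad(1\le m\le3\ell).
\end{equation}
If $\psi(x)=\varphi(\ip{w,x})$ with $\|w\|=1$, the Leibniz rule and (C1) give
\begin{equation}\label{eq:adj}
\|\Ac_u\psi\|_q\lesssim q^{2\ell}\|u\|^2\max_{0\le i\le2\ell}\sup|\varphi^{(i)}| .
\end{equation}
Since $T(U\odot U)=V\Diag(\lambda)$, we have $\mu\sqrt k\lesssim\|T\|_F\lesssim\|\tf\|_2\le1+\zeta\mu$. Therefore
\begin{equation}\label{eq:scale}
\mu\sqrt k\lesssim1 .
\end{equation}
In particular, \eqref{eq:n} implies $n\ge\max(d^\ell,k^2,k/\zeta)$.

Let $\Lc$ be a linear map from a Euclidean space to $r_1\times r_2$ matrices. Let $L_i$ be the images of an orthonormal basis, and define
\[
\mathsf v(\Lc)^2:=\max\Big(\Big\|\sum_iL_iL_i^\top\Big\|,\ \Big\|\sum_iL_i^\top L_i\Big\|\Big).
\]
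Then $\mathsf v$ is a norm, and it does not depend on the basis.

\begin{lemma}\label{lem:conc}
Let $Z$ be a random vector with $\|\ip{Z,A}\|_q\lesssim q^{3\ell}\|A\|$ for all vectors $A$ and all $q\ge2$. Let $\bar Z$ be the mean of $\lfloor n/7\rfloor$ independent copies. If $\min(r_1,r_2)\le n$ and $\max(r_1,r_2)\le n^2$, then with probability at least $1-n^{-4}$,
\[
\|\Lc(\bar Z-\E Z)\|\lesssim\mathsf v(\Lc)\,(\log n)^{3\ell+1}/\sqrt n .
\]
\end{lemma}

\begin{proof}
Write $\mathsf v=\mathsf v(\Lc)$. Applying the hypothesis to each coordinate of $\Lc(Z)^\top\xi$ gives $\E\|\Lc(Z)^\top\xi\|^2\lesssim\sum_i\|L_i^\top\xi\|^2$. The same holds without the transpose, so both matrix variances are $\lesssim\mathsf v^2$.

By Minkowski's inequality, the $L^q$ norm of $\|\Lc(Z)\|_F$ is $\lesssim q^{3\ell}(\sum_i\|L_i\|_F^2)^{1/2}\le q^{3\ell}\sqrt n\,\mathsf v$. Take $q=10\log n$. There is then a level $\tau\lesssim(\log n)^{3\ell}\sqrt n\,\mathsf v$ that $\|\Lc(Z)\|_F$ exceeds with probability at most $n^{-10}$. Truncating at $\tau$ changes the mean by $\lesssim n^{-4}\mathsf v$. The matrix Bernstein inequality \citep[Theorem~6.1.1]{tropp} bounds the deviation of the truncated average by $\lesssim\mathsf v\sqrt{\log n/n}+\tau\log n/n$.
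\end{proof}

\section{Details of the Initialization}\label{app:init}

\subsection{Orthogonal decomposition}

The following argument adapts the rounding of \citet{mss} and \citet{ss}.

\begin{lemma}\label{lem:round}
Let $o_1,\dots,o_k$ be an orthonormal basis of $\R^k$, and let $\Pi:=\sum_j(o_j\otimes o_j)(o_j\otimes o_j)^\top$. Suppose we are given $\hat\Pi$ and a number $\zeta'$, below a small absolute constant, with $\|\hat\Pi-\Pi\|\le\zeta'$. In time $\mathrm{poly}(k,\log n)$ and with probability $1-n^{-4}$, we can find every $o_j$ up to sign with error $O(\zeta')$.
\end{lemma}

\begin{proof}
View $k^2\times k^2$ matrices as maps from $\R^{k^2}$ to $k\times k$ matrices. Then $\mathsf v(\Pi)=1$. A convex program therefore finds $\Lc$ with $\mathsf v(\Lc)\le1$ and $\|\Lc-\hat\Pi\|\le\zeta'$. For every unit vector $o$,
\begin{equation}\label{eq:round}
\Big\|\Lc(o\otimes o)-\sum_j\ip{o,o_j}^2o_jo_j^\top\Big\|_F\le2\zeta' .
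\end{equation}

Draw a standard Gaussian $\xi\in\R^{k^2}$, and take the top left singular vector $o$ of $\Lc(\xi)$ as a candidate. Fix $j$ and write $\xi=\xi_1\,o_j\otimes o_j+\xi^\perp$, with independent orthogonal parts. Jensen's inequality and \citet[Theorem~4.1.1]{tropp} give
\[
\E\|\Lc(\xi^\perp)\|\le\E\|\Lc(\xi)\|\le\sqrt{2\log 2k}.
\]
With probability $(2k)^{-O(1)}$, we have both $\|\Lc(\xi^\perp)\|\le2\sqrt{2\log2k}$ and $\xi_1\ge C\sqrt{\log2k}$. For large $C$, \eqref{eq:round} then shows that $\Lc(\xi)/\xi_1$ is close to $o_jo_j^\top$, so $\ip{o,o_j}^2\ge0.99$. After $(2k)^{O(1)}\log n$ draws, this has occurred for every $j$ with the stated probability.

Keep the candidates with $o^\top\Lc(o\otimes o)o\ge0.9$. By \eqref{eq:round}, these include the candidates just described, and each one kept has $\ip{o,o_j}^2\ge0.89$ for some $j$. By \eqref{eq:round} again, the top left singular vector of $\Lc(o\otimes o)$ is within $O(\zeta')$ of $\pm o_j$. Compute these vectors, and discard any whose inner product with an earlier one exceeds $1/2$ in absolute value.
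\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}

In Steps 1--4 we divide all moments, and the $\lambda_j,\tla_j$, by $\mu$. Put $\nu:=(\log n)^{3\ell+1}/(\mu\sqrt n)$. By \eqref{eq:n},
\[
\nu\,(d^{\ell/2}+k^{3/4})\le\zeta .
\]
Let $\hat M$ be the empirical mean of $y\Sc_{2\ell}/\mu$ on block 1. Let $T',T'',T'''$ be the empirical means of $y\Sc_{3\ell}/\mu$ on blocks 2--4. Each differs from $M$ or $T$ by a bias and a sampling error. By \eqref{eq:bessel}, the bias has Frobenius norm $\lesssim\zeta$. By Lemma~\ref{lem:conc}, any map $\Lc$ used below that is independent of the block sends the sampling error to a matrix of norm $\lesssim\nu\,\mathsf v(\Lc)$.

\paragraph{Step 1: the span.} The identity map on $d^\ell\times d^\ell$ matrices has $\mathsf v=d^{\ell/2}$, so $\hat M=M+O_K(\zeta)$. The matrix $M$ has rank $k$, and its nonzero singular values are $\gtrsim1$. Let the columns of $P$ be the top $k$ singular vectors of $\hat M$. By Wedin's theorem, $PP^\top V=V+O_K(\zeta)$. Hence $\bar V:=P^\top V$, with columns $\bar v_j$, satisfies $\|\bar V\|,\|\bar V^{-1}\|\lesssim1$. Compute $G:=(P^\top\hat MP)^{-1}$. Then $\|G\|\lesssim1$ and
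\[
\Gamma:=\bar V^\top G\bar V=\Diag(1/\tla_j)+O_K(\zeta).
\]

\paragraph{Step 2: two products.} For third order tensors $E,A$ on $\R^k$, define
\[
\mathcal B(E,A):=E(G\otimes G)A^\top,\qquad \mathcal Q(E,A):=\sum_{i,j}G_{ij}\,E_i\otimes A_j .
\]
Let $X,X',X''$ be $T,T',T''$ with $P^\top$ applied to every mode. Compute $Q:=\mathcal Q(X',X'')$ and the symmetric part $B$ of $\mathcal B(X',X'')$. For the exact tensor $X=\sum_j\lambda_j\bar v_j^{\otimes3}$, with $\chi_j:=|\lambda_j/\tla_j|$,
\begin{align*}
\mathcal B(X,X)&=\bar V\Diag(\lambda)(\Gamma\circ\Gamma)\Diag(\lambda)\bar V^\top=\bar V\Diag(\chi_j^2)\bar V^\top+O_K(\zeta),\\
\mathcal Q(X,X)&=\sum_{i,j}\lambda_i\lambda_j\Gamma_{ij}(\bar v_i\otimes\bar v_j)(\bar v_i\otimes\bar v_j)^\top
=\sum_j\frac{\lambda_j^2}{\tla_j}(\bar v_j\otimes\bar v_j)(\bar v_j\otimes\bar v_j)^\top+O_K(\zeta).
\end{align*}
The last error has the form $(\bar V\otimes\bar V)D(\bar V\otimes\bar V)^\top$, where $D$ is diagonal with entries $O_K(\zeta)$.

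Fix a symmetric tensor $A$. We claim that, as functions of $E$, both products have norm $\lesssim\|A\|\|E\|_F$ and have $\mathsf v\lesssim\sqrt k\|A\|$.
\begin{itemize}
\item The first is $E\mapsto EF$, with $F$ of size $k^2\times k$ and $\|F\|\lesssim\|A\|$. Its two variance sums are $\|F\|_F^2I$ and $kF^\top F$.
\item The second is $E\mapsto\sum_iE_i\otimes A_i'$, with $A'=GA$. Its Frobenius norm equals $\|E^\top A'\|_F$. Both variance sums equal $kI\otimes\sum_i(A_i')^2$. Moreover $\sum_i(A'_i)^2\preceq\|G\|^2\sum_iA_i^2=\|G\|^2AA^\top$, by symmetry of $A$.
\end{itemize}
This proves the claim, which also holds with the two arguments exchanged.

Let $\bar X$ be the common mean of $X'$ and $X''$ given block 1. Replacing $(X,X)$ by $(\bar X,\bar X)$ changes either product by $O_K(\zeta)$. Matricization has $\mathsf v=k$, so $\|X''\|\lesssim1+\nu k$. The remaining error is the sum of the products at $(X'-\bar X,X'')$ and at $(\bar X,X''-\bar X)$. Conditioning on $X''$ in the first of these, we bound it by $\lesssim\nu\sqrt k(1+\nu k)\lesssim\zeta$. Thus
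\[
B=\mathcal B(X,X)+O_K(\zeta),\qquad Q=\mathcal Q(X,X)+O_K(\zeta).
\]

\paragraph{Step 3: whitening and rounding.} The matrix $B$ is positive definite, whatever the signs of the $\tla_j$. Let $S:=B^{-1/2}\bar V\Diag(\chi)$. Then $SS^\top=I+O_K(\zeta)$, so $S=[o_1\cdots o_k]+O_K(\zeta)$ for an orthonormal basis $(o_j)$. Consequently,
\[
(B^{-1/2})^{\otimes2}\,Q\,(B^{-1/2})^{\otimes2}=\sum_j\frac{\lambda_j^2}{\tla_j\chi_j^4}(o_j\otimes o_j)(o_j\otimes o_j)^\top+O_K(\zeta).
\]
Compute the projector $\hat\Pi$ onto the top $k$ singular vectors of the left side. It equals $\Pi+O_K(\zeta)$. Lemma~\ref{lem:round} gives $\hat o_j=\pm o_j+O_K(\zeta)$, after relabeling.

\paragraph{Step 4: from column errors to a spectral error.} By a convex program, find $\hat O$ with $\|\hat O\|\le1$ whose $j$-th column is within the preceding error bound of $\hat o_j$. The matrix $[\pm o_1\cdots\pm o_k]$ is feasible. Put $U':=PB^{-1/2}\hat O$ and
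\[
F:=V^\top U'=\Diag(1/\chi_j)S^\top\hat O .
\]
Column $j$ of $F$ is $\pm e_j/\chi_j+O_K(\zeta)$, and $\|F\|\lesssim1$. So the off-diagonal part of $F\circ F$ has column sums $\lesssim\zeta^2$ and row sums $\lesssim1$. By Schur's test, its norm is $\lesssim\zeta$.

Compute $T'''(U'\odot U')$. The map $E\mapsto E(U'\odot U')$ has $\mathsf v\lesssim d^{\ell/2}$, because $k\le d^\ell$. Therefore
\[
T'''(U'\odot U')=V\Diag(\lambda)(F\circ F)+O_K(\zeta)=V\Diag(\lambda_j/\chi_j^2)+O_K(\zeta).
\]
Normalizing the columns gives $V\Diag(\pm1)+O_K(\zeta)$. For $\ell=1$ this matrix is $\hat W$. For $\ell\ge2$, let $\hat w_j$ be the top left singular vector of column $j$, reshaped to size $d\times d^{\ell-1}$. Then $\hat w_j=\pm w_j+O_K(\zeta)$, and $k\le K$ converts column errors to a spectral error. In both cases $\|\hat W-W\|\lesssim\zeta$ after flips, and flips preserve (C2)--(C4).

\paragraph{Step 5: the grid search.} We have $V^\top\hat u_j=e_j+O_K(\zeta)$. Hence, pointwise,
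\[
\partial_{\hat u_j}^2\tf=\sum_i\ip{\hat u_j,v_i}^2a_i\sigma^{(2\ell)}(z_i)=a_j\sigma^{(2\ell)}(z_j)+O_K(\zeta\mu).
\]
Use \eqref{eq:stein}, \eqref{eq:adj}, $\eta\le\zeta\mu$ and $\|\hat w_j-w_j\|\lesssim\zeta$. They show that the expectation of \eqref{eq:grid} equals
\[
\big\|\alpha\sigma^{(2\ell)}(\ip{w_j,x}+\beta)-a_j\sigma^{(2\ell)}(z_j)\big\|_2^2-\big\|a_j\sigma^{(2\ell)}(z_j)\big\|_2^2+O_K(\zeta\mu^2).
\]
Apply Lemma~\ref{lem:conc} to the $O(k/\zeta)$ scalar means involved. The empirical criterion is then within $O_K(\zeta\mu^2)$ of its expectation on the whole grid. Some grid point is within $(\zeta\mu,\zeta)$ of $(a_j,b_j)$, so the first squared norm is $\lesssim\zeta\mu^2$ at the minimizer. Now (C4) gives the claimed accuracy. A union bound over the $O(n)$ events used completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of Lemma~\ref{lem:loc}}

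\paragraph{Weight vectors.} Let $v_j':=(w_j')^{\otimes\ell}$ and $T_g:=\E[g\,\Sc_{3\ell}]=\sum_j\lambda_j'(v_j')^{\otimes3}$. Since $\|g-\tf\|_2\le2\eta$, \eqref{eq:bessel} gives $\|T_g-T\|_F\lesssim\zeta\mu$. For $\xi\in\R^k$, let $E(\xi)$ be the matrix obtained by contracting one mode of $(T_g-T)/\mu$ with $U\xi$. Then
\begin{equation}\label{eq:slices}
\sum_i\|E(e_i)\|_F^2\lesssim\zeta^2,\qquad \|E(\xi)\|_F\lesssim\zeta\|\xi\| .
\end{equation}

For each $j$, choose a unit vector $\xi_j\in\R^k$ with $\ip{U\xi_j,v_i'}=0$ for all $i\ne j$. This is possible because there are only $k-1$ constraints. Put $\epsilon_j:=\|E(\xi_j)\|_F\lesssim\zeta$. Contracting the two tensors gives, for some scalar $\kappa_j$,
\begin{equation}\label{eq:rankone}
\big\|V\Diag(\lambda\circ\xi_j)V^\top-\kappa_jv_j'v_j'^\top\big\|_F=\mu\epsilon_j .
\end{equation}
Multiply by $U^\top$ on the left and $U$ on the right. The diagonal matrix $\Diag(\lambda\circ\xi_j)$ is then at Frobenius distance $\lesssim\mu\epsilon_j$ from a matrix of rank at most one. By the Eckart--Young theorem, its entries other than the largest have Euclidean norm $\lesssim\mu\epsilon_j$. Hence $\xi_j=\pm e_{\pi(j)}+O_K(\epsilon_j)$ for some index $\pi(j)$. Substituting this into \eqref{eq:rankone} gives $v_j'=\pm v_{\pi(j)}+O_K(\epsilon_j)$.

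If $\pi(i)=\pi(j)$ for some $i\ne j$, then $\ip{U\xi_j,v_i'}=\pm1+O_K(\zeta)$, contrary to the choice of $\xi_j$. So $\pi$ is a permutation. By \eqref{eq:slices},
\[
\epsilon_j\le\|E(e_{\pi(j)})\|_F+O_K(\zeta\epsilon_j),\qquad\text{and hence}\qquad \epsilon_j\le2\|E(e_{\pi(j)})\|_F .
\]
Thus $\sum_j\epsilon_j^2\lesssim\zeta^2$. Also $|\ip{w_j',w_{\pi(j)}}|\ge|\ip{v_j',v_{\pi(j)}}|$. After permuting and flipping, we get $\|W'-W\|_F\lesssim\zeta$, and therefore $\|V'-V\|_F\lesssim\zeta$.

\paragraph{Other parameters.} Let $A:=\max(\mu,|a_1'|,\dots,|a_k'|)$, on which we have no bound yet. Fix $j$ and set
\[
\psi(x):=a_j'\sigma^{(2\ell)}(\ip{w_j,x}+b_j')-a_j\sigma^{(2\ell)}(z_j).
\]
Since $V'^\top u_j=e_j+O_K(\zeta)$ and $\|w_j'-w_j\|\lesssim\zeta$, we have $\|\partial_{u_j}^2(g-\tf)-\psi\|_2\lesssim\zeta A$. By \eqref{eq:stein} and \eqref{eq:adj},
\[
\|\psi\|_2^2=\E[(g-\tf)\,\Ac_{u_j}\psi]+O_K(\zeta A^2)\lesssim\eta A+\zeta A^2\lesssim\zeta A^2 .
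\]
Condition (C4) now gives $|a_j'-a_j|+\mu|b_j'-b_j|\lesssim\sqrt\zeta A$. Taking the maximum over $j$ shows that $A\le K\mu+A/2$. So $A\lesssim\mu$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:geo}}

In this proof, $W,V,U,a_j,b_j,z_j,\lambda_j$ refer to the current point of the segment. The hypothesis implies $\|\hat W\|\lesssim1$. It also implies that $W$, $V$, $a_j/\mu$, $b_j$ and $\lambda_j/\mu$ are within $O_K(\delta)$ of their values for $\tf$. Hence $\|W\|,\|V\|,\|U\|\lesssim1$, and $|a_j|,|\lambda_j|$ are of order $\mu$ up to powers of $K$. When $\ell\ge2$, these facts use $k\le K$.

Differentiate (C4) at $(\alpha,\beta)=(1,b_j)$. This gives, for all real $\alpha',\beta'$,
\begin{equation}\label{eq:inf}
\|\alpha'\sigma^{(2\ell)}(z_j)+\beta'\sigma^{(2\ell+1)}(z_j)\|_2\gtrsim|\alpha'|+|\beta'| .
\end{equation}
If $b_j=\pm1$, a one-sided derivative suffices, since we may negate $(\alpha',\beta')$. The inequality holds first at $\tf$. It extends to all of $\Theta$ because its left side changes by $\lesssim\delta(|\alpha'|+|\beta'|)$.

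\paragraph{Upper bounds.} Let $s(x)\in\R^k$ have entries $s_j=a_j\sigma'(z_j)$, so that $\nabla_xg=Ws$. Put $\tau_j:=\sqrt{1-\|t_j\|^2}$. Then
\[
\dot W=\Delta^t+\hat W\Diag(\dot\tau),\qquad\ddot W=\hat W\Diag(\ddot\tau),\qquad|\dot\tau_j|\lesssim\rho_j,\qquad|\ddot\tau_j|\lesssim\rho_j^2 .
\]
In particular $\|\dot W\|\lesssim\omega$. The moment bounds on linear functions of $x$ give $\|\dot z_j\|_4\lesssim\rho_j$ and $\|\ddot z_j\|_2\lesssim\rho_j^2$. Hence
\[
|s_j|\lesssim\mu,\qquad\|\dot s_j\|_2\lesssim\mu\rho_j,\qquad\|\ddot s_j\|_2\lesssim\mu\rho_j^2 .
\]
The gradient $\nabla_x\dot g=\dot Ws+W\dot s$ therefore has $L^2$ norm $\lesssim\mu\omega\sqrt k$. Next,
\[
\nabla_x\ddot g=\hat W(\ddot\tau\circ s)+2\dot W\dot s+W\ddot s .
\]
The first and third terms have $L^2$ norm $\lesssim\mu(\sum_j\rho_j^4)^{1/2}\le\mu\omega\|\Delta\|$. The second has $L^2$ norm $\lesssim\|\dot W\|\,\mu\|\Delta\|\lesssim\mu\omega\|\Delta\|$. The Poincar\'e inequality gives both upper bounds.

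\paragraph{Lower bound for the weight vectors.} Let $\dot T=\E[\dot g\,\Sc_{3\ell}]$ be the derivative of $\sum_j\lambda_jv_j^{\otimes3}$. Column $j$ of $\dot T(U\odot U)$ is
\[
\big(\dot\lambda_j+2\lambda_j\ip{\dot v_j,u_j}\big)v_j+\lambda_j\dot v_j .
\]
Because $\|w_j\|=1$ along the segment, $\dot v_j\perp v_j$ and $\|\dot v_j\|=\sqrt\ell\,\|\dot w_j\|$. Also $\|\dot w_j\|\ge\|\Delta^t_j\|$. By \eqref{eq:bessel},
\begin{equation}\label{eq:lowW}
\mu\|\Delta^t\|_F\le\mu\|\dot W\|_F\lesssim\|\dot T\|_F\lesssim\|\dot g\|_\circ .
\end{equation}

\paragraph{Lower bound for the other parameters.} Put $h_j:=\dot a_j\sigma+a_j\dot b_j\sigma'$ and $m_j:=|\dot a_j|+\mu|\dot b_j|$. Then
\[
\dot g=\Phi+\ip{x,\dot W(s-\E s)},\qquad\text{where}\quad \Phi:=\sum_jh_j(z_j)+\ip{x,\dot W\,\E s}.
\]
The gradient of $\dot g-\Phi$ is $\dot W(s-\E s)+W\big(a_j\sigma''(z_j)\ip{\dot w_j,x}\big)_{j\le k}$. The Poincar\'e inequality gives $\|\Cov(s)\|\lesssim\mu^2$, so this gradient has $L^2$ norm $\lesssim\mu\|\dot W\|_F$. Another use of that inequality, together with \eqref{eq:lowW}, shows that $\|\Phi\|_\circ\lesssim\|\dot g\|_\circ$. It remains to prove
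\begin{equation}\label{eq:lowab}
\sum_jm_j^2\lesssim\|\Phi\|_\circ^2 .
\end{equation}

Suppose first that $\ell\ge2$. Let $\psi:=\partial_{u_j}^2\Phi=h_j^{(2\ell)}(z_j)$. By \eqref{eq:inf}, \eqref{eq:stein} and \eqref{eq:adj},
\[
m_j^2\lesssim\|\psi\|_2^2=\E[(\Phi-\E\Phi)\Ac_{u_j}\psi]\lesssim m_j\|\Phi\|_\circ .
\]
Since $k\le K$, this proves \eqref{eq:lowab}.

For $\ell=1$ we must treat all neurons at once. Let $\varphi_j:=h_j'(z_j)-\E h_j'(z_j)$. By \eqref{eq:inf} and integration by parts along $w_j$,
\[
m_j^2\lesssim\E h_j''(z_j)^2=\E\big[\varphi_j\big(h_j''(z_j)\ip{\Sc_1,w_j}-h_j'''(z_j)\big)\big]\lesssim m_j\|\varphi_j\|_2 .
\]
So $m_j\lesssim\|\varphi_j\|_2$. Consider the vector field $\xi:=\sum_j\varphi_ju_j$ and the function $\Psi:=\ip{\Sc_1,\xi}-\operatorname{div}\xi$, which has mean zero. Integrating by parts twice gives the standard identity
\[
\E\Psi^2=\E\big[\xi^\top(-\nabla^{(2)}\log p)\,\xi\big]+\E\tr\big((\nabla\xi)^2\big).
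\]
Here $\nabla\xi=U\Diag(h_j''(z_j))W^\top$ and $W^\top U=I$, so the trace equals $\sum_jh_j''(z_j)^2$. By (C1), $\E\Psi^2\lesssim\sum_jm_j^2$. Since $\E\xi=0$, the linear part of $\Phi$ does not contribute to $\E\ip{\nabla\Phi,\xi}$. Therefore
\[
\sum_jm_j^2\lesssim\sum_j\|\varphi_j\|_2^2=\E\ip{\nabla\Phi,\xi}=\E[\Phi\Psi]\lesssim\|\Phi\|_\circ\Big(\sum_jm_j^2\Big)^{1/2}.
\]
This proves \eqref{eq:lowab}. Together, \eqref{eq:lowW} and \eqref{eq:lowab} give $\mu\|\Delta\|\lesssim\|\dot g\|_\circ$. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}

Let $\theta^*$ minimize $\Var(g_\theta-f)$ over $\Theta$, and put $e:=g_{\theta^*}-f$. Then $\|e\|_\circ\le\eta$.

\paragraph{Drift.} Fix $\theta\in\Theta$, and let $\Delta:=\theta-\theta^*$ and $h:=g_\theta-g_{\theta^*}$. On the segment from $\theta^*$ to $\theta$, let $\dot g_0$ and $\dot g_1$ be the derivatives at the start and the end. Put $L:=\|\dot g_0\|_\circ$. By Lemma~\ref{lem:geo}, $L\gtrsim\mu\|\Delta\|$ and
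\[
\|h-\dot g_0\|_\circ,\ \|\dot g_1-\dot g_0\|_\circ\ \lesssim\ \mu\|\Delta\|\min(\delta,\|\Delta\|).
\]
Both norms are thus at most $L/100$. Their products with $\|e\|_\circ\le\zeta\mu$ are at most $L^2/100$.

Since $\Theta$ is convex, optimality of $\theta^*$ gives $m:=\Cov(e,\dot g_0)\ge0$. Now $\Ex(\theta)=\|h\|_\circ^2+2\Cov(e,h)$ differs from $L^2+2m$ by at most $0.05L^2$. In particular,
\begin{equation}\label{eq:growth}
\mu^2\|\Delta\|^2\lesssim\Ex(\theta).
\end{equation}
Moreover,
\begin{equation}\label{eq:drift}
\begin{split}
2\Cov(g_\theta-f,\dot g_1)-\|\dot g_1\|_\circ^2&=\|h\|_\circ^2-\|h-\dot g_1\|_\circ^2+2\Cov(e,\dot g_1)\\
&\ge0.95L^2+2m\ \ge\ \tfrac12\Ex(\theta).
\end{split}
\end{equation}

\paragraph{Potential.} Let $\Delta_i:=\theta_i-\theta^*$ and $q_i:=J_i^\top H_i^{-1}J_i$. Projection onto $\Theta$ does not increase the $H_i$-distance to $\theta^*$, so
\[
\|\Delta_{i+1}\|_{H_i}^2\le\|\Delta_i\|_{H_{i-1}}^2+\ip{J_i,\Delta_i}^2-2r_i\ip{J_i,\Delta_i}+r_i^2q_i .
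\]
Given the past, the mean of $2r_i\ip{J_i,\Delta_i}-\ip{J_i,\Delta_i}^2$ is the left side of \eqref{eq:drift} at $\theta=\theta_i$. Summing over the epoch gives
\begin{equation}\label{eq:pot}
\frac12\sum_{i=1}^N\E\,\Ex(\theta_i)\le\gamma\|\Delta_1\|^2+\sum_{i=1}^N\E[r_i^2q_i].
\end{equation}
By \eqref{eq:growth} and the choice $\gamma=\delta^{1/4}\mu^2N$, the first term on the right is at most $N\Ex(\theta_1)/8$.

\paragraph{Noise.} Let $\bar r_i$ be $r_i$ with $y,y'$ replaced by $f(x),f(x')$. Given the past and the inputs $x,x'$, the number $q_i$ is fixed, and $r_i-\bar r_i$ has mean zero and variance at most $1/4$. So
\[
\E[r_i^2q_i]\le\E[\bar r_i^2q_i]+\tfrac14\E q_i .
\]
Lemma~\ref{lem:geo} and \eqref{eq:scale} give, for all $\theta\in\Theta$,
\begin{equation}\label{eq:small}
\|g_\theta-f\|_\circ\lesssim\mu\delta\sqrt k+\eta\lesssim\delta .
\end{equation}
The function $g_\theta$ has Lipschitz constant $\lesssim\mu\sqrt k\lesssim1$, and $f$ is bounded. Hence, given the past, $\|\bar r_i\|_6\lesssim1$ and
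\[
\|\bar r_i\|_4^2\le\|\bar r_i\|_2^{1/2}\|\bar r_i\|_6^{3/2}\lesssim\delta^{1/2}.
\]
Also $\|J_i\|\lesssim\mu\sqrt k(1+\|x\|+\|x'\|)$, so $(\E\|J_i\|^4)^{1/2}\lesssim\mu^2kd$. Since $q_i\le\|J_i\|^2/\gamma$, the Cauchy--Schwarz inequality gives $\E[\bar r_i^2q_i]\lesssim\delta^{1/4}kd/N$. These terms sum to at most $kd$.

Finally, $q_i=1-\det H_{i-1}/\det H_i\le\log(\det H_i/\det H_{i-1})$. The arithmetic--geometric mean inequality and Jensen's inequality yield
\[
\sum_i\E q_i\le k(d+1)\log\Big(1+\frac{\sum_i\E\|J_i\|^2}{\gamma\,k(d+1)}\Big)\le k(d+1)\log\big(1+K^C\delta^{-1/4}\big)=O(kd\log K).
\]
Substitute these bounds into \eqref{eq:pot} and divide by $N/2$. \qed

\subsection{Combining the parts}

Condition on the event of Lemma~\ref{lem:init}. Let $g\in\Nc_k$ satisfy $\|g-f\|_2\le\eta$, as $\tf$ does. By Lemmas~\ref{lem:init} and~\ref{lem:loc}, we may arrange its neurons so that $\|W'-\hat W\|\lesssim\zeta$ and $|a_j'-\hat a_j|/\mu+|b_j'-\hat b_j|\lesssim\sqrt\zeta$. Its coordinate $t$ is
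\[
t=(W'-\hat W)+\hat W\Diag\big(1-\ip{w_j',\hat w_j}\big)=O_K(\zeta).
\]
Since $c_2$ is large given $c_1$, the network $g$ equals $g_\theta$ plus a constant for some $\theta\in\Theta$. Conversely, all functions of this form lie in $\Nc_k$. Therefore
\[
\min_{\theta\in\Theta}\Var(g_\theta-f)=\OPT .
\]

The last epoch has length $2^I=\Omega(n)$, and $\Ex\le1$ on $\Theta$ by \eqref{eq:small}. Lemma~\ref{lem:epoch} gives, for the final $\theta$,
\[
\E\,\Ex(\theta)\le4^{-I-1}+\sum_{i=0}^I4^{i-I}\,\frac{Ckd\log K}{2^i}=O\Big(\frac{kd\log K}{n}\Big).
\]
Given $\theta$, the expected risk of $\hf$ is $\OPT+\Ex(\theta)+\Var(y-g_\theta(x))/\lfloor n/7\rfloor$. The last variance is at most $2$. This proves the risk bound.

All tensors and grids have size polynomial in $n$. Every optimization step is a grid search, an eigendecomposition or a semidefinite program of polynomial size. This proves the claim on running time. \qed

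\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:logistic}}

Let $m=2\ell$ and $z=\ip{w_j,x}$. The density of $z$ has total variation at most $\E|\ip{\Sc_1,w_j}|\lesssim1$, so the density itself is $\lesssim1$. We have $|\sigma^{(m)}(t)|\le Ce^{-|t|}$, while (C3) gives $|\E\sigma^{(m)}(z+b_j)|\ge K^{-2}$. Hence, for some $R\lesssim1$, the event $\Omega:=\{e^{|z|}\le R\}$ has probability $\gtrsim1$. On $[1/R,R]$, the density of $u:=e^z$ is $\lesssim1$.

By induction, $\sigma^{(m)}(t)=e^tE_m(e^t)/(1+e^t)^{m+1}$, where $E_m$ is a polynomial of degree $m-1$ with constant term $1$ and leading coefficient $\pm1$. With $B=e^\beta$ and $B'=e^{b_j}$,
\[
\alpha\sigma^{(m)}(z+\beta)-\sigma^{(m)}(z+b_j)=\frac{u\,P(u)}{\big((1+Bu)(1+B'u)\big)^{m+1}}
\]
for a polynomial $P$ of degree at most $2m$. Its constant term is $\alpha B-B'$, and its coefficient of $u^{2m}$ is $\pm(BB')^m(\alpha B'-B)$. Now
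\[
(\alpha B-B')+(\alpha B'-B)=(\alpha-1)(B+B'),\qquad B-B'=(\alpha B-B')-(\alpha-1)B .
\]
So some coefficient of $P$ is $\gtrsim D:=|\alpha-1|+|\beta-b_j|$ in absolute value, and thus $\sup_{[0,R]}|P|\gtrsim D$.

We may assume $D>0$. By the Remez inequality, the set $\{u\in[0,R]:|P(u)|\le\tau D\}$ has length $\lesssim\tau^{1/(2m)}$. For a suitable $\tau=K^{-C}$, it carries at most half the probability of $\Omega$. On the rest of $\Omega$, the displayed difference is $\gtrsim D$ in absolute value. \qed

\subsection{Proofs of the lower bounds}

For a standard normal $z$, we have $\E\sigma''(z)=0$ and $\E\sigma'''(z)=\Cov(\sigma'(z),z^2)<0$. So there is a small constant $b>0$ for which $\E\sigma''(z+b)$ and $\E\sigma'''(z+b)$ are both nonzero. For $W$ with unit columns, let
\[
f_W(x):=\frac12+\mu\sum_{j=1}^k\Big(\sigma(\ip{w_j,x}+b)-\frac12\Big)\in\Big[\frac38,\frac58\Big].
\]
Its mean does not depend on $W$. It is regular whenever the singular values of $W$ lie in $[1/2,2]$. Let $W_0:=[e_1\cdots e_k]$.

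\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Center $\Theta$ at $f_{W_0}$. Consider $d\times k$ matrices $\Xi$ whose first $k$ rows vanish and whose other entries are signs. At least half of them have spectral norm $O(\sqrt d)$. Among these, greedy packing gives $e^{\Omega(kd)}$ matrices at pairwise Hamming distance $\Omega(kd)$.

Set $t=\tau\Xi/\sqrt d$, where $\tau^2=c_0d/(n\mu^2)\le c_0$ and $c_0$ is a small constant. These points lie in $\Theta$ and define regular networks. For any two of them, $\|\Delta\|$ is of order $\tau\sqrt k$, and $\omega=O(\tau)$. The proof of Lemma~\ref{lem:geo} uses only (C1)--(C4). That lemma shows that all pairwise squared $L^2$ distances are of order $\mu^2\tau^2k=c_0kd/n$.

The label means are bounded away from $0$ and $1$. So the Kullback--Leibler divergence between any two of the $n$-sample laws is $O(c_0kd)$. For small $c_0$, Fano's inequality \citep[Chapter~2]{tsybakov} gives the claim.
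\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
We embed the single-neuron construction of \citet{dkpz}. Let $\kappa>0$ be the Gaussian $L^1$ distance from $\sigma$ to the polynomials of degree less than $m$. By duality, there is $\varphi:\R\to[-1,1]$ that is orthogonal to these polynomials and has $\E[\varphi(z)\sigma(z)]=\kappa$. Write $\varphi_v(x):=\varphi(\ip{v,x})$.

Let $f_0$ be $f_{W_0}$ with its last summand deleted, and put $f_v:=f_0+\mu\varphi_v$. Then $f_v$ takes values in $[0,1]$, and $\|f_v-f_{W_0}\|_2\le2\mu$. Let $v$ range over $e^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Random vectors have this property.

The Hermite expansion gives $|\E[\varphi_v\varphi_{v'}]|\le d^{-m/4}$ for $v\ne v'$. Let $\tau:=2d^{-m/8}$ and $\|\psi\|_2\le1$. Suppose that $s$ of the vectors satisfy $|\E[\psi\varphi_v]|\ge\tau$. Summing these $\varphi_v$ with the appropriate signs gives $s^2\tau^2\le s+s^2d^{-m/4}$, so $s\le d^{m/4}$.

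Answer every query $Q$ as if the target were $f_0$. Taking $\psi=Q(\cdot,1)-Q(\cdot,0)$ shows that each answer is valid for all but $d^{m/4}$ of the targets.

The network $f_0+\mu\kappa\,\sigma(\ip{v,x})$ lies in $\Nc_k$, so $\OPT\le\mu^2(\|\varphi_v\|_2^2-\kappa^2)$ for the target $f_v$. Set $\kappa_m:=\kappa^2/2$. If $\hf$ has risk at most $\OPT+\kappa_m\mu^2$, then $h:=(\hf-f_0)/\mu$ satisfies
\[
\|h-\varphi_v\|_2^2\le\|\varphi_v\|_2^2-\kappa^2/2 .
\]
This forces $\|h\|_2\le2$ and $\E[h\varphi_v]\ge\kappa^2/4$. For large $d$ we have $\kappa^2/8\ge\tau$, so a given output succeeds for at most $d^{m/4}$ targets.

Thus, for each setting of its random bits, an algorithm making $q$ queries succeeds on at most $(q+1)d^{m/4}$ targets, against an oracle that gives the answer for $f_0$ whenever it is valid. Averaging over the targets gives $q\ge e^{\Omega(\sqrt d)}$.
\end{proof}

\end{document}
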